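\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\slog}{slog}

\title{Contextual Pricing with a Second Offer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In contextual pricing, a seller prices adversarially chosen products whose values are an unknown function of their features. Regret grows like $\log\log T$ even for a single product, and Liu, Paes Leme and Schneider showed that for general hypothesis classes it can be exponential in the covering dimension $d$.

We show that both obstacles disappear if a rejected product can be offered once more, at a lower price and at no cost, to a truthful buyer with the same value. For every class of $[0,1]$-valued functions of covering dimension $d$, we give a randomized algorithm with expected regret $O(d)$, independent of $T$. This is optimal. The algorithm observes only the answer to its first offer. A seller with one offer cannot match it even if every value is revealed afterwards.

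We also find where bounded regret ends. With $k\ge2$ offers, the critical growth of the metric entropy is, up to fixed powers, the $k$-th compositional root of the logarithm. For entropy $\eps^{-p}$ we determine the worst-case regret up to polylogarithmic factors, for every fixed $p>0$ and $k\ge1$. The algorithms work with explicit nets and are not claimed to be efficient.
\end{abstract}

\section{Introduction}

In the \emph{contextual pricing problem} a seller faces buyers whose valuation is a hidden function $f$ from a known class $\Hc$. In round $t$ an adversary presents a product $x_t$, the seller posts a price, and she learns whether it exceeds $u_t=f(x_t)$. Her \emph{regret} is the difference between $\sum_t u_t$ and her revenue.

For linear valuations in $\mathbb R^d$, Liu, Paes Leme and Schneider \cite{LPS} obtain regret $O(d\log\log T+d\log d)$. They also develop a theory for general classes, in which covering dimension $d$ gives regret $O(d^2)$, with no dependence on $T$, for the symmetric loss. Pricing falls outside that theory for two reasons. First, pricing regret is unbounded in $T$ even for one product \cite{KL}. Second, covering dimension does not control it: $1$-sparse linear valuations in $\mathbb R^n$ have covering dimension $O(\log n)$ and force regret $\Omega(\sqrt n)$ \cite[Section 4.4]{LPS}.

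\paragraph{A second offer}
In the standard protocol a rejected product is lost. In many markets it gets another chance: a listing is marked down, a garment goes to a clearance sale, or an ad impression is passed to the next exchange with a lower floor. We therefore let the seller choose prices $y_t^1\ge\dots\ge y_t^k$ and collect the highest one that does not exceed $u_t$. Her loss is
\[
\ell_t=u_t-\max\big(\{0\}\cup\{y_t^s: y_t^s\le u_t\}\big).
\]
We keep the feedback as it was. The seller observes the single bit $\one\{y_t^1\le u_t\}$, so the markdowns can take place after any delay.

Our main result is that two offers give regret $O(d)$ for \emph{every} class of covering dimension $d$. For example, the regret is $O(s\log n)$ for $s$-sparse linear valuations in $\mathbb R^n$, and $O(n)$ for unit-demand valuations over $n$ goods. It is $O(D\log(2+L))$ for any family, such as a neural network, that is $L$-Lipschitz in a parameter from the unit ball of $\mathbb R^D$. Values are normalized to $[0,1]$ in each case.

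\paragraph{How many offers does a class need?}
Bounded regret extends well past finite dimension. Suppose the logarithm of the $\eps$-covering number is at most $\varphi(1/\eps)$. Finite covering dimension corresponds to $\varphi=O(\log)$. With two offers, the boundary of bounded regret lies, up to fixed powers, at
\[
\varphi(\varphi(x))=\log x .
\]
Such a $\varphi$ is the inverse of a half-exponential function. It grows faster than every power of $\log x$ and slower than every power of $x$. With $k$ offers the boundary moves to the solution of $\varphi^{\circ k}=\log$, where $\varphi^{\circ k}$ denotes the $k$-fold composition.

\paragraph{Techniques}
We keep one weight distribution over nets at all scales. Each net point predicts an interval, and each answer moves weight from intervals on the wrong side to intervals on the right side. The net point that approximates $f$ to accuracy $2^{-2^i}$ can gain only $O(d2^i)$ bits of weight in total.

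Each round receives a \emph{level} $j$, which means that only a $2^{-\Omega(2^j)}$ share of the weight lies on either side of a window of width about $2^{-2^j}$. A value that is caught outside the window yields $\Omega(2^j)$ bits. Hence each scale $i$ can produce about $d$ surprises at levels close to $i$. With one offer, each downward surprise loses a sale, and summing over scales gives $d\log\log T$.

Surprises that are much larger than the window, say with $i\le j/2$, yield so many bits that there are only $O(d)$ of them over all scales. We place the markdown at depth about $2^{-2^{j/2}}$, where it makes every other downward surprise cheap. To catch upward surprises we must sometimes raise the first offer, which uses up the spare price. One catch yields so many bits that it is enough to do this with probability about $2^{-j/2}$.

\paragraph{Summary of main results}
\begin{itemize}
\item With two offers, the optimal worst-case regret over classes of covering dimension $d$ is $\Theta(d)$. It is $\Theta(d+C)$ if, in $C$ rounds, the adversary may replace the value before seeing the prices (Section~\ref{sec:main}).
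\item With $k\ge2$ offers and entropy $\varphi$ between $\log x$ and $x$, regret is bounded if $(\varphi^{11})^{\circ k}(x)\le\log x$ for all large $x$. It can be unbounded if $(\varphi^{1/3})^{\circ k}(x)\ge\log x$ for arbitrarily large $x$ (Section~\ref{sec:threshold}).
\item With $k\ge1$ offers and entropy $\eps^{-p}$, the worst-case regret is $\tilde\Theta(T^{\max\{\beta_k,\beta_{k-1}/2\}})$, where $1/\beta_k=1+p^{-1}+\dots+p^{-k}$ (Section~\ref{sec:poly}).
\end{itemize}
The model assumes that markdowns are free and that buyers do not wait for them, as when successive offers go to different customers. Nothing here improves the known single-offer bounds for linear valuations.

\paragraph{Related work}
Linear contextual pricing was developed in \cite{ARS,CLP,PS,LPS}, and Lipschitz valuations were studied in \cite{MPS}. For the symmetric loss on the Euclidean ball, the optimal regret is now known to be $\Theta(\sqrt d)$ \cite{Cosson,Sakaue}. Those results use linear structure and a continuous loss. Corruptions were introduced to contextual search in \cite{KLPS}. For single-offer linear pricing with known $C$, regret $O(Cd+d^2\log T)$ is obtained in \cite{CS}.

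Richer selling formats have been studied without contexts. Examples are waterfalls with stochastic bids \cite{Kveton}, two choices under a value distribution \cite{DLS}, and menus for a strategic buyer \cite{Zuo}. We know of no earlier horizon-independent pricing bound for general classes.

Several ingredients are borrowed. Nets with margins and perturbed medians come from \cite{LPS}, and doubly exponential scales from \cite{KL,PS,LPS}. The weight update is a version of the specialists update \cite{FSSW}. A single vote over all accuracies was used by Dewasurendra \cite{Dew} for horizon-independent inverse optimization; see also the discussion in \cite{Cai}. Rare upward probes, and the lower bound that matches them, follow the pattern of apple tasting \cite{HLL}. All proofs below are self-contained.

\section{Framework for Pricing with Several Offers}

Logarithms are in base $2$. Let $\Hc$ be a class of functions $\mathcal X\to[0,1]$. Let $N_r\subseteq\Hc$ be a smallest $r$-net in the supremum distance, and put $N(r)=|N_r|$. As in \cite{LPS}, the class has \emph{covering dimension} at most $d$ if $N(r)\le r^{-d}$ for all $r\le 1/2$. We assume $d\ge1$.

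The adversary fixes $f\in\Hc$ and chooses each $x_t$ as a function of the past. In at most $C$ \emph{corrupted} rounds it may also replace $u_t=f(x_t)$ by any number in $[0,1]$. It makes these choices before seeing the prices of round $t$. We take $C=0$ unless stated otherwise. Regret means $\E\sum_{t\le T}\ell_t$.

A negative offer is understood to be raised to $0$, which does not change the answer. Thus $\ell_t\le1$ always, and $\ell_t\le u_t-y$ for each offer $y\le u_t$. We drop the index $t$ when it is clear.

\subsection{Weighted intervals}\label{sec:weights}

For each $r\in\{1/2,1/4,\dots\}$ and each $g\in N_r$ we create an \emph{expert} $(g,r)$ with initial weight $r/N(r)$. The weights sum to $1$ and will remain positive. Given a context $x$, the expert predicts the interval $[g(x)-r,g(x)+r]$.

Let $W^-(\tau)$ be the total weight of the intervals contained in $(-\infty,\tau)$. Let $W^+(\tau)$ be the total weight of those contained in $[\tau,\infty)$. The \emph{center} of the round is
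\[
m=\sup\{\tau: W^-(\tau)\le W^+(\tau)\}.
\]
We have $m\in[0,1]$, because $W^-(0)=0$ and $W^+(\tau)=0<W^-(\tau)$ for $\tau>1$. By monotonicity,
\begin{equation}\label{eq:balance}
W^-(\tau)\le W^+(\tau)\ \text{ for }\tau<m,\qquad W^+(\tau)\le W^-(\tau)\ \text{ for }\tau>m .
\end{equation}

Together with her prices, the seller picks a \emph{pivot} $\tau$. The answer \emph{settles} the pivot if $y^1\ge\tau$ is accepted, which proves $u\ge\tau$, or if $y^1\le\tau$ is rejected, which proves $u<\tau$. In that case the experts counted by $W^\pm(\tau)$ are \emph{winners} if they lie on the side of $u$, and \emph{losers} otherwise. Write $W_{\rm win}$ and $W_{\rm lose}$ for their total weights.

If the pivot is settled and $W_{\rm win}>0$, we halve the weight of each loser and multiply the weight of each winner by $1+W_{\rm lose}/(2W_{\rm win})$. All other weights are unchanged, so the total remains $1$.

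For each $r$ fix an expert $(g,r)$ with $\|g-f\|_\infty\le r$, and call it the \emph{witness} of radius $r$. Its \emph{gain} in a round is the logarithm of the factor by which its weight changes. Its \emph{budget} is
\[
b(r)=\log\big(N(r)/r\big).
\]

\begin{lemma}\label{lem:budget}
In every realization, the gains of the witness of radius $r$ in uncorrupted rounds are nonnegative and sum to at most $b(r)+C$. In an uncorrupted round with a settled pivot $\tau$ satisfying $|u-\tau|>2r$, its gain is $\log(1+W_{\rm lose}/(2W_{\rm win}))$.
\end{lemma}

\begin{proof}
In an uncorrupted round the interval of the witness contains $u$, so the witness is not a loser. The interval has length $2r$, so the witness is a winner when the pivot is settled and $|u-\tau|>2r$. A corrupted round costs it at most one bit. Its weight starts at $2^{-b(r)}$ and never exceeds $1$.
\end{proof}

\section{Regret Bounds Based on Covering Dimension}\label{sec:main}

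\subsection{The ladder algorithm}

For $j\ge0$ put
\[
z_j=2^{1-2^j},\qquad \theta_j=z_j^{1/4}.
\]
Then $z_0=\theta_0=1$ and $z_{j+1}=z_j^2/2$. Call the index $j$ \emph{light} in the current round if
\[
W^-(m-z_j)\le\theta_jW^+(m-z_j)\quad\text{and}\quad W^+(m+z_j)\le\theta_jW^-(m+z_j).
\]
By \eqref{eq:balance}, the index $0$ is light. The \emph{level} of round $t$ is the least $j$ such that $j=t$ or $j+1$ is not light. In particular, the level is itself light.

The algorithm uses $k\ge2$ offers. For each level $j$ it has a probability $\rho_j\in(0,1/2]$ and indices $j=h_1\ge h_2\ge\dots\ge h_k\ge0$, which we will choose later.

\begin{algorithm}[H]
\caption{{\sc Multiscale Ladder}}\label{alg:ladder}
\begin{algorithmic}
\For{$t=1,2,\dots$}
\State Receive $x_t$ and compute the center $m$ and the level $j$
\State With probability $1-\rho_j$ (\emph{safe mode}):
\State \qquad offer $m-2z_{h_1},\dots,m-2z_{h_k}$ and use the pivot $\tau=m-z_j$
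\State With probability $\rho_j$ (\emph{probe mode}):
\State \qquad draw the pivot $\tau$ uniformly from $\{m+z_j,\ m\pm z_{j+1},\ m\pm z_{j+1}/2\}$
\State \qquad offer $\tau,\ m-2z_{h_1},\dots,m-2z_{h_{k-1}}$
\State Observe the answer to the first offer and update the weights
\EndFor
\end{algorithmic}
\end{algorithm}

An uncorrupted round of level $j$ is \emph{ordinary} if $|u-m|\le2z_j$. Otherwise it is a \emph{high} or \emph{low outlier}, according to whether $u>m$ or $u<m$. The \emph{scale} of an outlier is the index $i\in\{1,\dots,j\}$ with
\[
2z_i<|u-m|\le2z_{i-1}.
\]
This classification is determined before the seller tosses her coins for the round. Both modes offer $m-2z_j$, which gives the first two of the following bounds.
\begin{itemize}
\item[(L1)] An ordinary round has loss at most $4z_j$.
\item[(L2)] A high outlier of scale $i$ has loss at most $4z_{i-1}$.
\item[(L3)] A low outlier of scale $i$ has loss at most $2z_h$ if $m-2z_h$ is offered and $h<i$.
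\end{itemize}
For (L3), note that $m-2z_h\le m-2z_{i-1}\le u<m$.

Let $n_j$ be the number of uncorrupted rounds of level $j$. Let $n^+_{ij}$ and $n^-_{ij}$ count the high and low outliers of scale $i$ among them. Put $r_i=z_i/16$ and $B_i=b(r_i)+C$.

\begin{lemma}\label{lem:levels}
For every $j$, we have $\E n_j\le1+10B_{j+1}/(\rho_j\theta_{j+1})$.
\end{lemma}

\begin{proof}
Apart from round $t=j$, a round of level $j$ has $j+1$ not light. Write $z=z_{j+1}$ and $\theta=\theta_{j+1}$. Suppose that $W^-(m-z)>\theta W^+(m-z)$; the other case is symmetric. By monotonicity and \eqref{eq:balance}, both pivots $\tau\in\{m-z,m-z/2\}$ satisfy
\[
\theta W^+(\tau)\le W^-(\tau)\le W^+(\tau).
\]
One of them is at distance at least $z/4>2r_{j+1}$ from $u$, and it is probed with probability $\rho_j/5$. A probe always settles its pivot. Whichever side wins, the witness of radius $r_{j+1}$ then gains at least $\log(1+\theta/2)\ge\theta/2$. Its conditional expected gain in the round is therefore at least $\rho_j\theta/10$. Lemma~\ref{lem:budget} gives the bound.
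\end{proof}

\begin{lemma}\label{lem:outliers}
In an outlier round of level $j$ and scale $i$, the witness of radius $r_i$ gains at least $2^{j-4}$. This happens with probability at least $1/2$ for a low outlier, and at least $\rho_j/5$ for a high outlier. Consequently, for every $i$,
\[
\sum_j2^j\,\E n^-_{ij}\le32B_i,\qquad\sum_j\rho_j2^j\,\E n^+_{ij}\le80B_i .
\]
\end{lemma}

\begin{proof}
For a low outlier, the first offer of the safe mode is rejected. This settles the pivot $m-z_j$. For a high outlier, the probe at $m+z_j$ is accepted. In both cases
\[
|u-\tau|>2z_i-z_j\ge z_i>2r_i ,
\]
and $W_{\rm lose}/W_{\rm win}\ge1/\theta_j$ because $j$ is light. The gain is thus at least $\log(1+1/(2\theta_j))$. This is at least $\log(3/2)\ge2^{j-4}$ for $j\le3$, and at least $(2^j-1)/4-1\ge2^{j-4}$ for $j\ge4$. Sum the conditional expected gains and apply Lemma~\ref{lem:budget}.
\end{proof}

\subsection{Two offers give $O(d)$ regret}

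\begin{theorem}\label{thm:main}
Let $\Hc$ have covering dimension at most $d$. Run {\sc Multiscale Ladder} with $k=2$, $h_2=\lfloor j/2\rfloor$ and $\rho_j=2^{-j/2-1}$. Its regret is $O(d+C)$ for every $T$. The constant is absolute, and the algorithm needs to know neither $T$ nor $C$.
\end{theorem}

\begin{proof}
Since $\log(1/r_i)=2^i+3$, we have
\[
B_i\le(d+1)(2^i+3)+C\le8d\,2^i+C .
\]
Corrupted rounds cost at most $C$. We bound the three remaining types separately.

\emph{Ordinary rounds.} We have $\theta_{j+1}\ge\sqrt{z_j}/2$. By (L1) and Lemma~\ref{lem:levels}, these rounds cost at most
\[
\sum_j4z_j\Big(1+\frac{10B_{j+1}}{\rho_j\theta_{j+1}}\Big)=O\Big(\sum_j\sqrt{z_j}\;2^{j/2}(d2^j+C)\Big)=O(d+C).
\]

\emph{High outliers.} Since $\rho_j2^j\ge1/2$, Lemma~\ref{lem:outliers} gives $\sum_j\E n^+_{ij}\le160B_i$. By (L2), these rounds cost at most $640\sum_{i\ge1}z_{i-1}B_i=O(d+C)$.

\emph{Low outliers.} Consider one of level $j$ and scale $i\le j$, and write $h=\lfloor j/2\rfloor$. In safe mode, (L3) bounds the loss by $2z_h$ unless $i\le h$. The conditional expected loss is therefore at most
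\[
\rho_j+2z_h+\one\{i\le h\}.
\]
We have $z_h\le2^{-h}$, so the first two terms sum to at most $4\cdot2^{-j/2}\le4\cdot2^{j-3i/2}$. The last term is at most $2^{j-3i/2}$. By Lemma~\ref{lem:outliers}, these rounds cost at most
\[
5\sum_i2^{-3i/2}\sum_j2^j\,\E n^-_{ij}\le160\sum_i2^{-3i/2}(8d\,2^i+C)=O(d+C).\qedhere
\]
\end{proof}

\subsubsection{Comparison with other approaches}

For linear valuations, bounded regret with two offers is easy to obtain from \cite{LPS}. Their symmetric-loss analysis bounds the total width of the set of consistent hypotheses along the contexts. One can therefore mark down to the least consistent value.

No such width bound holds in general. Take $T$ contexts of value $1/2$, at most one of which is lower by $(T+1)^{-1/2}$. This class has covering dimension at most $2$. If the value is always $1/2$ and each context appears once, the total width is $\Omega(\sqrt T)$. This is why our markdown does not try to cover every consistent hypothesis.

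\subsection{Optimality}\label{sec:opt}

\begin{proposition}
Let $d\ge2$ and $T\ge d+C$. Some class of covering dimension at most $d$ forces regret $\Omega(d+C)$ on every seller with two offers, even if $u_t$ is revealed after each round.
\end{proposition}

\begin{proof}
Take all functions from $\lfloor d/2\rfloor$ contexts to $\{1/3,2/3,1\}$. There are at most $2^d$ of them. Draw $f$ uniformly and present each context once. Then use $C$ corrupted rounds with independent values, uniform on the same three numbers. Two offers leave one of $(0,1/3]$, $(1/3,2/3]$ and $(2/3,1]$ without a price. Each of these rounds thus has expected loss at least $1/9$.
\end{proof}

Our remaining lower bounds use a multiscale version of this argument. Fix integers $q,n\ge1$ and depths $0=\delta_0<\delta_1<\dots<\delta_{q+1}=1/2$ with $2\delta_s\le\delta_{s+1}$. Fix also a rate $0<\lambda\le\delta_1/2$ and integer caps
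\[
K_s\ge2qn\lambda/\delta_{s+1}\qquad(1\le s\le q).
\]
The \emph{block} with these parameters consists of the functions on $\{1,\dots,n\}$ that equal $1/2$ except at \emph{dips}. For each $1\le s\le q$, at most $K_s$ dips of value $1/2-\delta_s$ are allowed. Erasing all dips of depth at most $\eps$ gives an $\eps$-net, so
\begin{equation}\label{eq:entropy}
\log N(\eps)\le\log(n+1)\sum_{s:\ \delta_s>\eps}K_s .
\end{equation}

We draw a function from the block one context at a time, and present the contexts in the same order. A round is \emph{live} if no cap has yet been reached. In a live round, a dip of depth $\delta_s$ occurs with probability $\pi_s=\lambda/\delta_{s+1}$, for $1\le s\le q$. All other values are $1/2$. This is well defined because
\[
\sum_{s=1}^q\pi_s\le2\lambda/\delta_2\le1/2 .
\]

\begin{lemma}\label{lem:block}
With probability at least $1/2$, all $n$ rounds are live. In a live round in which at most $q$ offers are at most $1/2$, the conditional expected loss is at least $\lambda/2$, even if all earlier values are known. In particular, a seller with $q$ offers has regret at least $n\lambda/4$.
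\end{lemma}

\begin{proof}
By Markov's inequality, some cap is reached with probability at most $\sum_sn\pi_s/K_s\le1/2$.

In a live round, the value $1/2-\delta_s$ has probability at least $\lambda/\delta_{s+1}$ for every $0\le s\le q$. For $s=0$ this holds because $\lambda/\delta_1\le1/2$. One of the $q+1$ intervals $(1/2-\delta_{s+1},\,1/2-\delta_s]$ contains no offer. If the value is the right endpoint of that interval, the loss is at least $\delta_{s+1}-\delta_s\ge\delta_{s+1}/2$.
\end{proof}

We combine blocks by taking \emph{products}. The context sets are disjoint, and a function is chosen independently on each. The logarithms of the covering numbers then add, as upper bounds. Presenting the blocks one after another adds the regret bounds of Lemma~\ref{lem:block}.

The next statement shows that extra information cannot replace the second offer.

\begin{proposition}
For every integer $d\ge1$, some class of covering dimension at most $2d$ forces regret $\Omega(d\log\log(T/d))$ for all $T\ge4d$ on every seller with one offer. This holds even if $u_t$ is revealed after each round.
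\end{proposition}

\begin{proof}
For each $j\ge1$, take $d$ copies of the block with
\[
q=1,\qquad\delta_1=2^{-2^j},\qquad\lambda=\delta_1/2,\qquad n=1/(2\delta_1),\qquad K_1=1 .
\]
Each copy costs at least $1/16$. By \eqref{eq:entropy}, the product satisfies
\[
\log N(\eps)\le d\sum_{j:\ 2^j<\log(1/\eps)}2^j\le2d\log(1/\eps).
\]
The blocks with $j\le J$ take at most $d2^{2^J}$ rounds. Choose $J=\lfloor\log\log(T/d)\rfloor$.
\end{proof}

\section{The Entropy Threshold for Bounded Regret}\label{sec:threshold}

In this section $k\ge2$, and $\varphi:[1,\infty)\to[1,\infty)$ is nondecreasing with $\log x\le\varphi(x)\le x$. A class has \emph{entropy at most $\varphi$} if $\log N(1/x)\le\varphi(x)$ for all $x\ge2$.

\subsection{Bounded regret below the threshold}

Each offer protects against the dips that are too deep for the previous one. The entropy at the previous depth bounds the number of such dips, so it determines how low the next offer can go. After $k$ steps, we need the entropy to be too small to admit even one deeper surprise. This is the source of the $k$-fold composition.

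\begin{theorem}\label{thm:below}
Let $\psi(x)=\varphi(x)^{11}$, and suppose that $\psi^{\circ k}(x)\le\log x$ for all large $x$. For every class of entropy at most $\varphi$, {\sc Multiscale Ladder} with $k$ offers and suitable parameters has regret bounded by a constant that depends only on $\varphi$ and $k$.
\end{theorem}

\begin{proof}
Put $X_i=1/r_i=16/z_i$ and $F_i=\varphi(X_i)$. Then $F_i\ge2^i+3$ and $B_i\le2F_i$. At level $j$, define
\[
h_1=j,\qquad h_{s+1}=\min\big\{h_s,\ \min\{h: z_h\le F_{h_s}^{-4}\}\big\},\qquad\rho_j=F_{h_{k-1}}^{-2}.
\]
By Lemma~\ref{lem:levels}, any fixed finite set of levels contributes a bounded amount. We may therefore assume that $j$ is large.

\emph{There are no outliers of scale $i\le h_k$.} If $F\ge4$ and $h$ is least with $z_h\le F^{-4}$, then $z_{h-1}>F^{-4}$. Hence $X_h=32/z_{h-1}^2<32F^8\le F^{11}$. It follows that $X_{h_{s+1}}\le\psi(X_{h_s})$, and by induction
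\[
F_{h_k}^{11}\le\psi^{\circ k}(X_j)\le\log X_j=2^j+3 .
\]
For large $j$ and $i\le h_k$, we get $B_i\le2F_{h_k}<2^{j-4}$. By Lemma~\ref{lem:outliers}, an outlier of scale $i$ would give a witness more than its whole budget with positive probability. This contradicts Lemma~\ref{lem:budget}.

\emph{Outliers of scale $h_{s+1}<i\le h_s$.} Fix $1\le s<k$ for which this range is nonempty, and write $F=F_{h_s}$. Then
\[
z_{h_{s+1}}\le F^{-4},\qquad\rho_j\ge F^{-2},\qquad\sum_{1\le i\le h_s}B_i\le2F^2 .
\]
By Lemma~\ref{lem:outliers}, the expected numbers of low and high outliers of level $j$ in this range are at most $64F^22^{-j}$ and $160F^42^{-j}$, respectively.

By (L2) and (L3), each of them costs at most $4F^{-4}$, with one exception. When $s=k-1$, the probe mode omits the offer $m-2z_{h_k}$. This adds at most $\rho_j=F^{-2}$ to the expected loss of a low outlier. Altogether, the outliers of level $j$ cost $O(k2^{-j})$, which is summable in $j$.

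\emph{Ordinary rounds.} We have $\psi(x)<x$ for all large $x$, since $\psi(x)\ge x$ would imply $\psi^{\circ k}(x)\ge x$. Thus $F_i\le X_i^{1/11}$ for large $i$, and
\[
B_{j+1}/\rho_j\le2F_{j+1}F_j^2=O(z_j^{-4/11}).
\]
By (L1) and Lemma~\ref{lem:levels}, the ordinary rounds of level $j$ cost $O(z_j^{1/2-4/11})$. This is also summable.
\end{proof}

\subsection{Unbounded regret above the threshold}

\begin{theorem}\label{thm:above}
Let $\chi(x)=\varphi(x)^{1/3}$, and suppose that $\chi^{\circ k}(x)\ge\log x$ for arbitrarily large $x$. There is a class of entropy at most $\varphi$ on which the worst-case regret of every seller with $k$ offers tends to infinity with $T$. This holds even if $u_t$ is revealed after each round.
\end{theorem}

\begin{proof}
Take a large $x_1$ with $\chi^{\circ k}(x_1)\ge\log x_1$. Put $x_{s+1}=\chi(x_s)$ for $s<k$, and $x_{k+1}=2$. Then $\chi(x_k)\ge\log x_1$. Since $\chi(x)\le x^{1/3}$, the number $x_k$ is large too, and $x_{s+1}\le x_s/2$ for all $s\le k$. Form the block with
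\[
q=k,\qquad\delta_s=\frac1{x_s},\qquad\lambda=\frac1{2x_1},\qquad n=\Big\lfloor\frac{x_1}{2k}\Big\rfloor,\qquad K_s=\Big\lceil\frac{x_{s+1}}2\Big\rceil .
\]
These caps are admissible, and $K_s\le\chi(x_s)$. By Lemma~\ref{lem:block}, the block costs at least $1/(32k)$.

By \eqref{eq:entropy}, its entropy at accuracy $1/x$ is zero for $x\le x_k$. For $x>x_k$ we have $\log(n+1)\le\log x_1\le\chi(x)$, so the entropy is at most $k\chi(x)^2$.

Take the product of infinitely many such blocks, choosing the $a$-th with $\log x_1\ge k2^a$. Whenever the $a$-th block has nonzero entropy at accuracy $1/x$, we have $\chi(x)\ge k2^a$. Its entropy is then at most $2^{-a}\chi(x)^3$. The total over $a\ge1$ is at most $\varphi(x)$, while the regrets of the blocks sum to infinity.
\end{proof}

The powers $11$ and $1/3$ make no difference on the scale of fractional iterates. Define an increasing bijection $\slog$ of $[0,\infty)$ by $\slog x=x$ on $[0,1]$ and $\slog(2^x)=\slog x+1$. For $0<\gamma<1$ and $x\ge1$, let
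\[
\log^{[\gamma]}x=\slog^{-1}(\slog x-\gamma).
\]
For large $x$, composing $\log^{[1/k]}$ with itself $k$ times gives $\log x$.

\begin{corollary}
Let $\varphi=\max\{1,\log^{[\gamma]}\}$. If $\gamma>1/k$, then $k$ offers give bounded regret for every class of entropy at most $\varphi$. If $\gamma<1/k$, they do not.
\end{corollary}

\begin{proof}
The function $\slog$ is continuous and piecewise smooth, and $\slog'(y)=\slog'(\log y)/(y\ln2)$ for almost every $y>1$. Its derivative is therefore bounded and tends to $0$. For fixed $a>0$, it follows that
\[
\slog(x^a)=2+\slog(\log\log x+\log a)=\slog x+o(1).
\]
Hence both $\psi^{\circ k}$ and $\chi^{\circ k}$ lower $\slog x$ by $k\gamma+o(1)$, whereas $\log$ lowers it by $1$. Apply Theorems~\ref{thm:below} and~\ref{thm:above}.
\end{proof}

The boundary case $\gamma=1/k$ is not decided by these theorems.

\section{Tight Rates for Polynomial Entropy}\label{sec:poly}

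Fix $p>0$ and $k\ge1$; constants in this section may depend on both. For $q\ge0$ let
\[
\beta_q=\frac1{1+p^{-1}+\dots+p^{-q}},\qquad\alpha=\max\{\beta_k,\ \beta_{k-1}/2\}.
\]
We have $\beta_k=p\beta_{k-1}/(p\beta_{k-1}+1)$. In particular, $\alpha=\beta_k$ when $p\ge1$. For example, $p=1$ gives $\alpha=1/(k+1)$.

\begin{theorem}\label{thm:poly}
Suppose that $\log N(\eps)\le\eps^{-p}$ for all $\eps\le1/2$. A seller with $k$ offers who knows $T$ can achieve regret $O(T^\alpha\log T)$. Conversely, for every large $T$, some such class forces regret $T^\alpha/(\log T)^{O(1)}$, even if the seller observes which offer was accepted.
\end{theorem}

Both halves of the proof use the same depths. For $q\in\{k-1,k\}$, put
\[
R_q=T^{\beta_q},\qquad\Delta^q_{q+1}=1,\qquad\Delta^q_s=(\Delta^q_{s+1}/R_q)^{1/p}\quad(1\le s\le q).
\]
Thus $\Delta^q_s=R_q^{-(p^{-1}+\dots+p^{-(q+1-s)})}$. These depths increase with $s$ by factors polynomial in $T$, and $\Delta^q_1=R_q/T$.

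\subsection{Upper bound}

Let $\delta=\Delta_1^k$ and $\rho=T^\alpha/(2R_{k-1})\le1/2$. We use the weights of Section~\ref{sec:weights}.

\begin{algorithm}[H]
\caption{{\sc Fixed Ladder}}
\begin{algorithmic}
\For{$t=1,\dots,T$}
\State Receive $x_t$ and compute the center $m$
\State With probability $1-\rho$: offer $m-\Delta^k_1,\dots,m-\Delta^k_k$, with pivot $m-\delta/2$
\State With probability $\rho$: offer $m+\delta/2,\ m-\Delta^{k-1}_1,\dots,m-\Delta^{k-1}_{k-1}$, with pivot $m+\delta/2$
\State Observe the answer to the first offer and update the weights
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:tails}
For $z\in[\delta,1]$, the expected number of rounds with $u<m-z$ is $O(z^{-p})$. The expected number with $u>m+z$ is $O(z^{-p}/\rho)$.
\end{lemma}

\begin{proof}
Take a dyadic radius $r\in(z/8,z/4]$. If $u<m-z$, the first mode settles its pivot. If $u>m+z$, the second mode does. In either case $|u-\tau|>z/2\ge2r$, and $W_{\rm lose}\ge W_{\rm win}$ by \eqref{eq:balance}. The witness of radius $r$ then gains at least $\log(3/2)$. Its budget is at most $r^{-p}+\log(1/r)=O(z^{-p})$.
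\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:poly}]
In the mode that uses the depths $\Delta^q$, the loss is at most
\[
(u-m)_++\Delta^q_1+\sum_{s=1}^q\Delta^q_{s+1}\one\{u<m-\Delta^q_s\}.
\]
All the depths are at least $\delta$, and $\Delta^q_{s+1}(\Delta^q_s)^{-p}=R_q$. By Lemma~\ref{lem:tails}, the terms after $(u-m)_+$ have expected sum $O(R_q)$ over all $T$ rounds. The mode is drawn independently of $u$ and $m$. These terms therefore contribute $O(R_k+\rho R_{k-1})=O(T^\alpha)$.

For the first term, Lemma~\ref{lem:tails} gives
\[
\E\sum_t(u_t-m_t)_+\le\delta T+O\Big(\frac1\rho\int_\delta^1z^{-p}\,dz\Big)=O\Big(R_k+\frac{\max\{1,\delta^{1-p}\}R_{k-1}}{T^\alpha}\log T\Big).
\]
It remains to check that $\max\{1,\delta^{1-p}\}R_{k-1}\le T^{2\alpha}$. For $p\le1$, this follows from $\alpha\ge\beta_{k-1}/2$. For $p>1$, put $a=\beta_{k-1}$, so that $1-1/p\le a\le1$. Since $\delta=T^{\beta_k-1}$, the required inequality is
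\[
2\beta_k-a-(p-1)(1-\beta_k)=\frac{(1-a)\big(1-p(1-a)\big)}{pa+1}\ge0 .\qedhere
\]
\end{proof}

\subsection{Lower bound}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:poly}]
For $q\in\{k-1,k\}$ with $q\ge1$, let $\Lambda=16q^2\log(T+1)$. Form the block with $n=T$ and
\[
\delta_s=\Delta^q_s,\qquad K_s=\lceil4q\delta_s^{-p}/\Lambda\rceil\quad(1\le s\le q),\qquad\lambda=\delta_1/\Lambda .
\]
Here $T\lambda=R_q/\Lambda$ and $R_q/\delta_{s+1}\le2\delta_s^{-p}$. The parameters are therefore admissible for large $T$. Also $K_s\le8q\delta_s^{-p}/\Lambda$, so \eqref{eq:entropy} gives $\log N(\eps)\le\eps^{-p}/2$.

Taking $q=k$, Lemma~\ref{lem:block} gives regret $\Omega(T^{\beta_k}/\log T)$. This proves the claim for $p\ge1$.

For $p<1$ we must also obtain the exponent $\beta_{k-1}/2$. Take the block with $q=k-1$. If $k=1$, use instead the constant function $1/2$, with $\lambda=1$ and all rounds live. In either case $\lambda=\Omega(R_q/(T\log T))$. Moreover, a live round with an offer above $1/2$ has conditional expected loss at least $\lambda/2$.

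Choose $G=\lfloor T/L\rfloor$ disjoint groups of $L=\lfloor\sqrt{R_q}\rfloor$ contexts, and put $\eta=(2\log(T+1))^{-1/p}$. Enlarge the class by allowing all values in one group to be reset to $1/2+\eta$. For $\eps\ge\eta$, the net of the block still works. For $\eps<\eta$, the entropy grows by at most $\log(T+1)\le\eps^{-p}/2$. The enlarged class thus satisfies the hypothesis of the theorem.

Draw $f$ from the original block. Let $P$ be the number of live rounds with an offer above $1/2$. If $\E P\ge G/8$, the regret is at least $\lambda G/16=\Omega(\sqrt{R_q}/\log T)$, and we are done.

Otherwise choose a group uniformly and independently. It contains a dip with probability $o(1)$. This is trivial for $q=0$. For $q\ge1$ the probability is at most
\[
2L\lambda/\delta_2=O(L\delta_1^{-p}/T)=O\big(T^{\beta_q/2+p(1-\beta_q)-1}\big)=o(1).
\]
So with probability at least $1/2-1/8-o(1)\ge1/4$, all rounds are live, the group has no dip, and no offer on the group exceeds $1/2$.

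Now reset that group to $1/2+\eta$ and run the seller with the same coins. On the event just described, every answer is unchanged, and she loses at least $\eta$ on each context of the group. Her regret is at least $\eta L/4=T^{\beta_{k-1}/2}/(\log T)^{O(1)}$.
\end{proof}

\end{document}
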